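# Deterministic Learning of DNF under the Uniform Distribution: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh [Oh20] proved that a DNF on $n$ variables with $\mathsf{poly}(n)$ terms can be learned deterministically from membership queries, to error $\epsilon$ under the uniform distribution, in time $n^{\tilde O(\log n\,\log^2(1/\epsilon))}$. We give a short, self-contained proof. For $\epsilon<1/4$ it yields the better running time $2^{O(\log^2(n/\epsilon)\log\log(n/\epsilon))}$, with non-adaptive queries and a DNF as the hypothesis.

The learner queries a small-bias set and makes one pass through the short terms. It keeps a term if the term covers no negative example and enough new positive examples. The analysis needs only a one-sided estimate for CNFs, which we derive from an inductive count of subcubes and a quadratic inequality. We assume no theorem about pseudorandom generators, random restrictions or Fourier concentration.

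**Keywords:** Disjunctive Normal Form; Membership queries; Derandomization; Small-bias sets

# Chapter 1. Introduction

## 1.1 Introduction

A DNF is an OR of terms, and a term is an AND of literals. Dually, a CNF is an AND of clauses, and a clause is an OR of literals. The width of a term or clause is its number of literals, and the width of a formula is the largest of these numbers. We consider a learner that may evaluate an unknown DNF at points of its choice and must produce a hypothesis that is correct on all but an $\epsilon$ fraction of the inputs.

Valiant [Val84] posed the problem of learning DNFs, and handled formulas of bounded width by eliminating the candidates that contradict an example. Under the uniform distribution, Linial, Mansour and Nisan [LMN93] obtained quasipolynomial time by estimating Fourier coefficients. Verbeurgt [Ver90] obtained it by greedily covering the positive examples with short terms. With membership queries, Mansour [Man92] reached time $n^{O(\log\log n)}$ for constant error, and Jackson [Jac97] reached polynomial time. All these algorithms use randomness.

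Sitharam [Sit95] used pseudorandom distributions to learn constant-depth circuits deterministically, and Oh [Oh20] obtained the bound in the abstract for DNFs. Oh's learner estimates the low-degree Fourier coefficients and keeps the large ones. Its proof invokes the generator of Gopalan, Meka and Reingold [GMR13], and two theorems of Tal [Tal17] on Fourier tails and spectral norms.

A second argument in [Oh20] replaces that generator by a small-bias set, following De, Etesami, Trevisan and Tulsiani [DETT10]. It starts from Tal's sparse approximation, which rests on a switching lemma. Razborov's construction [Raz09] makes the approximation vanish wherever the DNF does, and Bazzi's construction [Baz09] then gives sandwiching polynomials. These are used to estimate the Fourier coefficients as before.

## 1.2 Our Results

We prove the following strengthening of the Main Theorem of [Oh20].

**Main Theorem.** *Let $n\ge2$, $m\ge1$ and $0<\epsilon<1$, and put $\ell=\lceil\log(3m/\epsilon)\rceil$. There is a deterministic algorithm that, given these parameters and membership queries to a DNF $f:\{0,1\}^n\to\{0,1\}$ with at most $m$ terms, runs in time*
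$$n^{O(\ell)}\,2^{O(\ell^2\log\ell)}$$
*and outputs a DNF $h$ with at most $6m/\epsilon$ terms such that, for uniform $x$,*
$$\mathbb E[(f(x)-h(x))^2]=\Pr[f(x)\ne h(x)]\le\epsilon .$$
*The queries depend only on $n$, $m$ and $\epsilon$.*

For $m=\mathsf{poly}(n)$ this gives Oh's theorem for every $\epsilon>0$ (Corollary 4.2). At $\epsilon=1/n$, it improves the time stated there from $n^{\tilde O(\log^3 n)}$ to $n^{O(\log n\log\log n)}$.

The algorithm is a one-pass version of Verbeurgt's covering algorithm. Since both $f$ and $h$ are DNFs, the set on which they disagree is a union of a few CNFs. So we only need to know that a CNF which is rarely true on the sample is rarely true on the cube. Two lemmas establish this. The first concerns the norm $\|g\|_1$, the sum of the absolute values of the Fourier coefficients of $g$.

**Main Lemma 1.** *Let $w\ge1$ be an integer and $F$ a CNF of width at most $w$. Let $g$ be the part of the Fourier expansion of $F$ of degree less than $12w^2$. Then*
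$$\|g\|_1\le(6w)^{12w^2}\qquad\text{and}\qquad\mathbb E[(F-g)^2]\le2^{-w}.$$

**Main Lemma 2.** *Let $t\ge2$ be a power of two, let $w=3\log t$, and let $H$ be a $(6w)^{-25w^2}$-biased multiset. Then every CNF $F$ with at most $t$ clauses satisfies*
$$\mathbb E[F]\le\mathbb E_H[F]+4/t,$$
*where $\mathbb E_H$ denotes the average over $H$.*

Up to constants, these two statements are due to Mansour [Man92] and to De et al. [DETT10], respectively. We prove both in full. Our count of subcubes is Razborov's encoding argument [Raz95] for Håstad's switching lemma [Hås86], in the form used by Lecomte and Tan [LT21, Lemma 11], rewritten as an induction. The use of binomial moments to bound the Fourier tail follows Tal [Tal17].

Two steps shorten the proof and, to our knowledge, are new.

1. **Covering replaces coefficient estimation.** This removes the estimation procedure, the thresholding and the analysis of their errors. For a reader who grants a generator for CNFs, as [Oh20] does, Chapter 4 is the whole argument.
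2. **One polynomial replaces the sandwiching construction.** Multiplying a square by the number of violated clauses is Bazzi's idea [Baz09]. We add a weight and an offset, after which a plain Fourier truncation can be substituted directly (Lemma 3.2). Razborov's construction and the upper sandwiching polynomial are no longer needed.

Oh also proves a second bound, $n^{\tilde O(\log n\log(1/\epsilon))}$ [Oh20, Theorem 4.2.1], which is better than our Main Theorem when $\epsilon$ is very small. Appendix A recovers that bound by the same method. The Main Theorem does not depend on the appendix.

# Chapter 2. Preliminaries

Logarithms have base two. Expectations without a subscript are uniform over $\{0,1\}^n$. We identify a formula with its $\{0,1\}$-valued function, and assume without loss of generality that no variable occurs twice in a term or clause.

## 2.1 Fourier transform

For $S\subseteq[n]$ let $\chi_S(x)=(-1)^{\sum_{i\in S}x_i}$. These functions form an orthonormal basis. Thus every $u:\{0,1\}^n\to\mathbb R$ equals $\sum_S\hat u(S)\chi_S$, where $\hat u(S)=\mathbb E[u\chi_S]$, and $\mathbb E[u^2]=\sum_S\hat u(S)^2$.

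The norm $\|u\|_1=\sum_S|\hat u(S)|$ satisfies $\|uv\|_1\le\|u\|_1\|v\|_1$. A literal equals $(1\pm\chi_{\{i\}})/2$, so every term has norm at most $1$.

## 2.2 Restriction

Fixing the variables outside $S$ to an assignment $z$ gives a *subcube* $Q$ with *free set* $S$ and dimension $|S|$. The *top coefficient* of a function $F$ on $Q$ is
$$c(Q)=\mathbb E_{x\in Q}[F(x)\chi_S(x)]=\sum_{R\supseteq S}\hat F(R)\chi_{R\setminus S}(z).\tag{1}$$
We call $Q$ *full* for $F$ if $c(Q)\neq0$. A full subcube $Q$ has two properties.

- If $S\ne\emptyset$, then $F$ is not constant on $Q$.
- For every $B\subseteq S$, some way of fixing the variables in $B$ leaves a full subcube. Indeed, $c(Q)$ is a signed average of the top coefficients of the $2^{|B|}$ resulting subcubes.

## 2.3 Biased distribution

A multiset $H$ of points of $\{0,1\}^n$ is *$\beta$-biased* if $|\mathbb E_H[\chi_S]|\le\beta$ for all $S\ne\emptyset$. Expanding $u$ in the Fourier basis then gives
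$$|\mathbb E_H[u]-\mathbb E[u]|\le\beta\|u\|_1.\tag{2}$$
Such sets were introduced by Naor and Naor [NN93]. We recall a standard construction.

**Lemma 2.1** ([AGHP92]). *For $0<\beta<1$, a $\beta$-biased multiset can be listed deterministically in time $\mathsf{poly}(n/\beta)$.*

*Proof.* Let $r=\lceil\log(n/\beta)\rceil$. Construct $\mathbb F_{2^r}$ by exhaustive search for an irreducible polynomial, and identify it linearly with $\mathbb F_2^r$. For each pair $a,b\in\mathbb F_{2^r}$, list the point with coordinates $x_i=\langle a^{i-1},b\rangle$.

At this point $\chi_S(x)=(-1)^{\langle P(a),b\rangle}$, where $P(a)=\sum_{i\in S}a^{i-1}$. The average over $b$ is $1$ if $P(a)=0$ and is $0$ otherwise. For $S\neq\emptyset$ the polynomial $P$ has fewer than $n$ roots, so the bias is at most $n/2^r\le\beta$. □

# Chapter 3. Deterministic estimation of CNFs

## 3.1 Approximation based on counting subcubes

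Both bounds in Main Lemma 1 come from one count.

**Lemma 3.1.** *Let $w\ge1$ be an integer. A CNF $F$ of width at most $w$ has at most $2^n(3w)^k$ full subcubes of dimension $k$.*

*Proof.* Fix an order of the clauses. By induction on $k$, we give every point $x$ a list $\mathcal S_k(x)$ of at most $(3w)^k$ sets with the following property:

> Every full subcube of dimension $k$ contains a point $x$ such that its free set belongs to $\mathcal S_k(x)$.

This suffices, since a subcube is determined by its free set and any one of its points.

Let $\mathcal S_0(x)=\{\emptyset\}$. For $k\ge1$, the list is empty if $x$ violates no clause. Otherwise it consists of all sets $B\cup R$ such that

- $B$ is a set of $b$ variables of the first clause violated by $x$, where $1\le b\le k$, and
- $R\in\mathcal S_{k-b}(y)$ for some point $y$ that agrees with $x$ outside $B$.

Its size is at most
$$\sum_{b=1}^k\binom wb2^b(3w)^{k-b}\le(3w)^k\left(\Big(1+\frac2{3w}\Big)^w-1\right)\le(3w)^k(e^{2/3}-1)<(3w)^k.$$

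Now let $Q$ be full, with free set $S$ of size $k\ge1$. Since $F$ is not constant on $Q$, there is a first clause $C$ that is violated somewhere on $Q$. Its literals on variables outside $S$ are false throughout $Q$. The set $B$ of its variables in $S$ is nonempty, since otherwise $F$ would vanish on $Q$.

Fix $B$ so as to leave a full subcube. By induction, that subcube contains a point $y$ with $S\setminus B\in\mathcal S_{k-|B|}(y)$. Reset the coordinates of $y$ in $B$ so that $C$ is violated, and call the result $x$. Since $x\in Q$, it violates no earlier clause. Hence $S=B\cup(S\setminus B)\in\mathcal S_k(x)$. □

*Proof of Main Lemma 1.* Put $d=12w^2$. Let $q_S$ be the fraction of the $2^{n-|S|}$ subcubes with free set $S$ that are full. Lemma 3.1 gives
$$\sum_{|S|=k}q_S\le(6w)^k.\tag{3}$$
Average (1), and also its square, over $z$. Since $|c(Q)|\le1$, we obtain
$$|\hat F(S)|\le q_S\qquad\text{and}\qquad\sum_{R\supseteq S}\hat F(R)^2\le q_S.$$
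The first inequality gives $\|g\|_1\le\sum_{k<d}(6w)^k\le(6w)^d$.

Sum the second inequality over all $S$ of size $w$. Each $R$ with $|R|\ge d$ is counted at least $\binom dw\ge(d/w)^w=(12w)^w$ times. Therefore
$$\mathbb E[(F-g)^2]=\sum_{|R|\ge d}\hat F(R)^2\le\frac{(6w)^w}{(12w)^w}=2^{-w}.\qquad\square$$

## 3.2 Estimation based on a biased distribution

The polynomial $g$ is close to $F$ only on average. We now turn it into a polynomial that lies below $F$ at every point, and hence on the sample.

**Lemma 3.2.** *Let $t\ge2$ and $L,d\ge1$. Let $F$ be a CNF with at most $t$ clauses, and suppose that $g=\sum_{|S|<d}\hat F(S)\chi_S$ satisfies $\|g\|_1\le L$ and $\mathbb E[(F-g)^2]\le t^{-3}$. If $H$ is $1/(2t^3L^2)$-biased, then*
$$\mathbb E[F]\le\mathbb E_H[F]+3/t.$$

*Proof.* Let $V(x)$ be the number of clauses violated by $x$, and define
$$p=2g-(1+tV)g^2-\frac1t.$$
Where $F=1$, we have $p\le2g-g^2\le1$. Where $F=0$, we have $V\ge1$, and so
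$$p\le2g-tg^2-\frac1t=-\frac{(tg-1)^2}{t}\le0.$$
Thus $p\le F$ everywhere.

Since $g$ is a Fourier truncation, $\mathbb E[g]=\mathbb E[F]$ and $\mathbb E[g^2]\le\mathbb E[F^2]=\mathbb E[F]$. Also $Vg^2\le t(F-g)^2$ pointwise, because $V=0$ where $F=1$. Hence
$$\mathbb E[p]\ge\mathbb E[F]-t^2\,\mathbb E[(F-g)^2]-\frac1t\ge\mathbb E[F]-\frac2t.$$

Finally, $V$ is a sum of at most $t$ terms, so $\|V\|_1\le t$ and
$$\|p\|_1\le2L+(1+t^2)L^2+1\le2t^2L^2.$$
By (2),
$$\mathbb E_H[F]\ge\mathbb E_H[p]\ge\mathbb E[p]-\frac1t\ge\mathbb E[F]-\frac3t.\qquad\square$$

*Proof of Main Lemma 2.* Shorten each clause of width greater than $w$ to $w$ of its literals. The resulting CNF $F'$ satisfies $F'\le F$, and it differs from $F$ only where a shortened clause is violated. Thus $\mathbb E[F]\le\mathbb E[F']+t2^{-w}\le\mathbb E[F']+1/t$.

Since $2^{-w}=t^{-3}$, Main Lemma 1 lets us apply Lemma 3.2 to $F'$ with $L=(6w)^{12w^2}$. The bias is small enough because $2t^3=2^{w+1}\le(6w)^{w^2}$. We get $\mathbb E[F']\le\mathbb E_H[F']+3/t\le\mathbb E_H[F]+3/t$. □

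# Chapter 4. Deterministic learning of DNF

**Theorem 4.1** (Main Theorem restated). *Let $n\ge2$, $m\ge1$, $0<\epsilon<1$ and $\ell=\lceil\log(3m/\epsilon)\rceil$. Given these parameters and non-adaptive membership queries to a DNF $f$ on $n$ variables with at most $m$ terms, one can deterministically find, in time $n^{O(\ell)}2^{O(\ell^2\log\ell)}$, a DNF $h$ with at most $6m/\epsilon$ terms such that $\Pr[f\ne h]\le\epsilon$ under the uniform distribution.*

*Proof.* Let $s=2^\ell$, so that $3m/\epsilon\le s<6m/\epsilon$. Use Lemma 2.1 to construct the multiset $H$ of Main Lemma 2 for $t=4s^2$. Every CNF $F$ with at most $2s$ clauses then satisfies
$$\mathbb E[F]\le\mathbb E_H[F]+1/s^2.\tag{4}$$

The algorithm is as follows.

1. Query $f$ on $H$, and start with the empty DNF $h=0$.
2. Go once through all terms $T$ of width at most $\ell$, including the empty term. Replace $h$ by $h\vee T$ whenever
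$$\text{(i)}\ \ \mathbb E_H[T\wedge\neg f]=0\qquad\text{and}\qquad\text{(ii)}\ \ \mathbb E_H[T\wedge\neg h]\ge1/s.$$
3. Output $h$.

Each added term raises $\mathbb E_H[h]$ by at least $1/s$, so the output has at most $s$ terms. From now on $h$ denotes the output.

*False positives.* Let $T$ be a term of $h$. Then $T\wedge\neg f$ is a CNF with at most $\ell+m\le2s$ clauses, and it vanishes on $H$ by (i). By (4), its expectation is at most $1/s^2$. Summing over the terms of $h$ gives $\mathbb E[h\wedge\neg f]\le1/s$.

*False negatives.* Let $T$ be a term of $f$. If its width exceeds $\ell$, then $\mathbb E[T]\le1/s$. Otherwise $T$ was examined and passed (i), so it was either added or failed (ii). The hypothesis only grows, so in both cases $\mathbb E_H[T\wedge\neg h]<1/s$. Since $T\wedge\neg h$ is a CNF with at most $\ell+s\le2s$ clauses, (4) gives $\mathbb E[T\wedge\neg h]\le2/s$. Summing over the terms of $f$ gives $\mathbb E[f\wedge\neg h]\le2m/s$.

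The total error is at most $(2m+1)/s\le\epsilon$.

*Running time.* In Main Lemma 2 we have $w=6\ell+6$, so $H$ is listed in time $\mathsf{poly}(n)\,2^{O(\ell^2\log\ell)}$. There are at most $(2n+1)^\ell$ candidate terms, and each is tested in time $\mathsf{poly}(n,s,|H|)$. □

**Corollary 4.2** (Main Theorem of [Oh20]). *Let $f$ be a DNF on $n$ variables with $\mathsf{poly}(n)$ terms, and let $\epsilon>0$. A deterministic algorithm with membership queries outputs a function $h:\{0,1\}^n\to\mathbb R$ with $\mathbb E[(f-h)^2]\le\epsilon$ in time $n^{\tilde O(\log n\,\log^2(1/\epsilon))}$.*

*Proof.* If $\epsilon\ge1/4$, output the constant $1/2$. Otherwise put $\lambda=\log(n/\epsilon)$. Then $\ell=O(\lambda)$, so Theorem 4.1 takes time $2^{O(\lambda^2\log\lambda)}$. Since $\lambda\le2\log n\log(1/\epsilon)$, this is at most
$$n^{O(\log n\,\log^2(1/\epsilon)\log\lambda)}=n^{\tilde O(\log n\,\log^2(1/\epsilon))}.\qquad\square$$

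# Chapter 5. Conclusions

Covering a small-bias sample with short terms is enough to learn DNFs deterministically under the uniform distribution. The learner computes no Fourier coefficient, and the only property of the sample that it needs is (4).

Some statement of that kind is unavoidable. Run any deterministic learner for $m$-term DNFs on the constant function $1$. Its queries must include a satisfying assignment of every CNF $F$ with at most $m$ clauses and $\mathbb E[F]>2\epsilon$, since otherwise a single Boolean hypothesis would be $\epsilon$-close to both $1$ and $\neg F$. A deterministic polynomial-time counterpart of Jackson's algorithm would therefore give explicit polynomial-size hitting sets for CNFs.

# Appendix A. Learning with very small error

To recover the second bound of [Oh20], we make Lemma 3.1 depend on the number of clauses instead of the width. The decomposition below is Schuler's width reduction [Sch05]. The resulting Fourier bounds were first proved by Tal [Tal17].

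**Lemma A.1.** *Let $v\ge2$ be an integer. A CNF $F$ with at most $2^{v-2}$ clauses has at most $2^{n+1}(3v)^k$ full subcubes of dimension $k$.*

*Proof.* We use induction on $n$. Lemma 3.1 covers $n\le v$. For larger $n$, shorten the clauses of width greater than $v$ to $v$ literals, one clause at a time. Each step subtracts a product $TG$ from the current function. Here $T$ is the term stating that the $v$ retained literals are false, and $G$ is the current CNF restricted by $T$, viewed on the other $n-v$ variables.

Top coefficients are linear in the function. So a subcube that is full for $F$ is full for the final CNF or for one of the products $TG$. The top coefficient of such a product factors over the two sets of variables. The term $T$ has $\binom vb$ full subcubes of dimension $b$ in $\{0,1\}^v$, namely those through its satisfying point. By Lemma 3.1 and induction, the total is at most
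$$2^n(3v)^k+2^{v-2}\sum_{b=0}^k\binom vb2^{n-v+1}(3v)^{k-b}\le2^n(3v)^k\Big(1+\frac{e^{1/3}}2\Big)\le2^{n+1}(3v)^k.\qquad\square$$

**Theorem A.2.** *For $0<\epsilon<1/4$, a DNF $f$ with $m=\mathsf{poly}(n)$ terms can be learned deterministically from membership queries, to error $\epsilon$ under the uniform distribution, in time $n^{O(\log n\,\log\log n\,\log(1/\epsilon))}$.*

*Proof.* Theorem 4.1 covers $\epsilon\ge1/n$, so assume $\epsilon<1/n$. Keep $\ell$ and $s$ as in its proof, and let $N=(2n+1)^\ell$. Let $t$ be the least power of two with $t\ge3sN$, and put
$$w=3\log t,\qquad v=\lceil\log(m+n)\rceil+2,\qquad d=24vw,\qquad L=(12v)^d.$$

Let $F$ be a CNF with at most $m+n\le t$ clauses. By Lemma A.1, inequality (3) holds with $(12v)^k$ on the right. The rest of the proof of Main Lemma 1 shows that the truncation $g$ of $F$ below degree $d$ satisfies
$$\|g\|_1\le L\qquad\text{and}\qquad\mathbb E[(F-g)^2]\le\frac{(12v)^w}{(24v)^w}=t^{-3}.$$
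So Lemma 3.2 applies to every such $F$, with any $1/(2t^3L^2)$-biased multiset $H$.

Query $f$ on such an $H$, and output the OR of all terms of width at most $\ell$ that pass test (i). There are at most $N$ of them. By Lemma 3.2, each satisfies $\mathbb E[T\wedge\neg f]\le3/t\le1/(sN)$. They include every term of $f$ of width at most $\ell$, so the error is at most $1/s+m/s\le\epsilon$.

Finally, $\ell=O(\log(1/\epsilon))$, $v=O(\log n)$ and $w=O(\ell\log n)$. The running time is therefore $2^{O(vw\log v)}=n^{O(\log n\,\log\log n\,\log(1/\epsilon))}$. □
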